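\documentclass[final,authoryear,3p,times]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\G{{\cal G}}
\def\C{{\cal C}}
\def\bl{\boldsymbol{\lambda}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}

\title{On the Markov order of smoothing probabilities for hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The filtering probabilities of a hidden Markov model form a Markov chain. We ask
whether the smoothing probabilities do, although each of them depends on all past and
future observations. We show that under a connectivity assumption they form a Markov
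chain of order two. This covers positive transition matrices with arbitrary emissions,
and chainable transition matrices with positive emission densities. Neither the order
nor the condition on the matrix can be improved. For almost all Gaussian emissions of
sufficiently high dimension, the order is zero if the transition matrix has rank one,
two if it is any other chainable matrix, and infinite otherwise.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\noindent Consider a stationary Markov chain $Y=\{Y_t\}_{t\in\Z}$ on
$S=\{1,\ldots,K\}$, $K\geq 2$, with an irreducible aperiodic transition matrix $P$ and
stationary distribution $\lambda$. The chain is seen only through observations
$X=\{X_t\}_{t\in\Z}$ which, given $Y$, are independent, $X_t$ having distribution
$P_{Y_t}$. Thus $(Y,X)$ is a {\it hidden Markov model} (HMM) with {\it emission
distributions} $P_1,\ldots,P_K$. These live on an arbitrary measurable space, and $f_i$
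denotes the density of $P_i$ with respect to a common reference measure $\mu$. We write
$X_u^v=(X_u,\ldots,X_v)$. Background can be found in \citep{CMR}.

This paper is about the {\it smoothing process}
$$\pi_t:=\PP(Y_t\in\cdot\,|X_{-\infty}^{\infty}),\qquad t\in\Z .$$
\citet{Lember} proved that $\pi_t$ approximates $\PP(Y_t\in\cdot\,|X_1^n)$ with an error
that decays exponentially away from the ends of the sample. His cluster assumption
{\bf A} holds, in particular, when $P$ or all the $f_i$ are positive. \citet{LS}
weakened the assumption and extended the result to pairwise Markov models. What these
papers use about the process $\pi=\{\pi_t\}$ is that it is stationary and ergodic. More
is known about its one-sided relative, the filter $\PP(Y_t\in\cdot\,|X_{-\infty}^t)$. The
filter is a Markov chain \citep{Blackwell}, and its ergodic theory rests on this fact
\citep{Kaijser,CvH}.

{\it Is the smoothing process Markov, too?} The argument for the filter is that each
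step brings in one new observation. It does not apply here, since every $\pi_t$ already
depends on all observations. Call $\pi$ {\it $k$-Markov} if $\pi_{-\infty}^0$ and
$\pi_{k+1}^\infty$ are conditionally independent given $\pi_1^k$; for $k=0$ this means
that $\pi$ is i.i.d. The {\it order} of $\pi$ is the least such $k$, or $\infty$ if there
is none.

Our first result, Theorem \ref{main}, says that under a connectivity assumption {\bf B}
the order is at most two. The assumption holds in each of the following cases.
\begin{itemize}
\item[(i)] The rows of $P$ have {\it nested} supports (of any two, one contains the
other), and the emissions are arbitrary. This includes every positive $P$ and every
two-state HMM.
\item[(ii)] All $f_i$ are positive and $P$ is {\it chainable} \citep{HM}: the bipartite
graph that joins row $i$ to column $j$ when $P(i,j)>0$ is connected. Every reversible
$P$ and every $P$ with positive diagonal is chainable.
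\end{itemize}
For positive transition densities the result extends to general state spaces (Theorem
\ref{general}).

The remaining results show that this is sharp. If $P$ is reversible and the $f_i$ are
positive, then the order is exactly two unless the observations are i.i.d.\ (Corollary
\ref{revcor}). Among reversible matrices, those in (i) are the only ones that give a
finite order for all emissions (Theorem \ref{nested}). Our second main result, Theorem
\ref{gauss}, treats every $P$. For emissions $N(m_i,I)$ in $\R^q$, $q\geq K-1$, and
almost all means $m_1,\ldots,m_K$,
\begin{equation}\label{tri}
\text{the order of }\pi=\begin{cases}
0, & \text{if $P$ has rank one;}\\
2, & \text{if $P$ is chainable and has rank at least two;}\\
\infty, & \text{if $P$ is not chainable.}
\end{cases}
\end{equation}
So chainability is necessary in (ii). All the models in (\ref{tri}) satisfy {\bf A}, so
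exponential forgetting does not decide the question.

We know of no earlier study of the order of $\pi$, but several ingredients are
classical. The two-filter formula and the smoothing recursions are in
\citep[Ch.~3]{CMR}. That a diagonal scaling of a matrix is determined by its row and
column sums goes back to \citet{Sinkhorn}. Its continuous version is the uniqueness of
solutions of the Schr\"odinger system, see \citep{GNB} and the references there. In
statistical mechanics, \citet{Percus} found that the external field of an Ising chain is
a local function of its magnetizations. This is the closest deterministic relative of
Theorem \ref{main}. In linear Gaussian theory, the smoother is described by a system of
twice the dimension of the state \citep{BLP}. For a scalar first order autoregression in
white noise, Wiener's formula shows directly that the smoothed mean is an autoregression
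of order two.

The question also concerns segmentation. For a pointwise loss, the optimal estimate of
$Y_t$ given $X$ is a function of $\pi_t$, and its expected loss is the asymptotic risk
$R$ of \citet{Lember}. By Corollary \ref{triple}, under {\bf B} these estimates and
their actual losses are functions of the Markov chain $(\pi_{t-1},\pi_t,Y_t)$.

\section{Markov property of the smoothing probabilities}
\subsection{Preliminaries}
\noindent Define the forward (row) and backward (column) vectors
$$a_t(i):=\PP(Y_t=i|X_{-\infty}^t),\qquad b_t(i):=\PP(Y_t=i|X_t^\infty)/\lambda(i).$$
Let $\PP^-$ and $\PP^+$ be the laws of $X_{-\infty}^t$ and $X_{t+1}^\infty$. Given
$Y_t=i$ and $Y_{t+1}=j$, these two sequences are independent, with densities
$a_t(i)/\lambda(i)$ and $b_{t+1}(j)$ with respect to $\PP^-$ and $\PP^+$. Hence
\begin{equation}\label{law}
\text{the law of $(X_{-\infty}^t,X_{t+1}^\infty)$ has density $a_tPb_{t+1}$ with respect
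to $\PP^-\otimes\PP^+$,}
\end{equation}
and $\Gamma_t(i,j):=\PP(Y_t=i,Y_{t+1}=j|X)$ is given by
\begin{equation}\label{Gamma}
\Gamma_t=\Gamma[a_t,b_{t+1}],\qquad\text{where}\quad
\Gamma[a,b](i,j):={a(i)P(i,j)b(j)\over aPb}.
\end{equation}
In the same way, with $\propto$ denoting equality up to a factor that does not depend on
the states,
\begin{gather}
\PP(Y_u^v=y_u^v|X)\propto (a_{u-1}P)(y_u)\prod_{t=u}^{v-1}P(y_t,y_{t+1})
\prod_{t=u}^vf_{y_t}(X_t)\;(Pb_{v+1})(y_v),\label{block}\\
a_t(i)\propto(a_{t-1}P)(i)f_i(X_t),\qquad b_t(i)\propto f_i(X_t)(Pb_{t+1})(i).\label{filters}
\end{gather}
The marginals of $\Gamma_t$ are $\pi_t$ and $\pi_{t+1}$. So (\ref{Gamma}) gives, with
$0/0=0$,
\begin{equation}\label{rec}
\pi_t(i)=\sum_j\pi_{t+1}(j){a_t(i)P(i,j)\over(a_tP)(j)},\qquad
\pi_{t+1}(j)=\sum_i\pi_t(i){P(i,j)b_{t+1}(j)\over(Pb_{t+1})(i)}.
\end{equation}
Throughout, $r$ is an integer such that $P^r$ is positive. A path is {\it admissible} if
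all its transitions have positive probability.

For nonempty $I,J\subset S$, let $\G(I,J)$ be the bipartite graph whose vertices are the
rows $i\in I$ and the columns $j\in J$, with an edge $(i,j)$ when $P(i,j)>0$. Thus $P$
is chainable when $\G(S,S)$ is connected. The next lemma is the standard uniqueness
property of matrix scaling, in the form we need.

\begin{lemma}\label{scaling}
Let $a,b,\tilde a,\tilde b$ be nonnegative vectors with $aPb>0$ and
$\tilde aP\tilde b>0$. Suppose that $\Gamma=\Gamma[a,b]$ and
$\tilde\Gamma=\Gamma[\tilde a,\tilde b]$ have the same marginals, with supports $I$ and
$J$. Then $\Gamma=\tilde\Gamma$, and its support is the edge set of $\G(I,J)$. If this
graph is connected, then $\tilde a\propto a$ on $I$ and $\tilde b\propto b$ on $J$.
\end{lemma}
\begin{proof}
Rescale so that $aPb=\tilde aP\tilde b=1$. The vectors $a,\tilde a$ are positive on $I$,
and $b,\tilde b$ are positive on $J$. Hence both matrices have the stated support. On it,
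$\log(\tilde\Gamma/\Gamma)(i,j)=u(i)+v(j)$ with $u=\log(\tilde a/a)$ and
$v=\log(\tilde b/b)$. Since the marginals agree,
$\sum(\tilde\Gamma-\Gamma)\log(\tilde\Gamma/\Gamma)=0$. Every term is nonnegative, so
$\tilde\Gamma=\Gamma$ and $u(i)+v(j)=0$ on every edge. On a connected graph this forces
$u$ and $v$ to be constant.
\end{proof}

\subsection{Connectivity-assumption}
\noindent{\bf Assumption B:} The graph $\G(\supp\pi_0,\supp\pi_1)$ is almost surely
connected.\\

In case (i) of the introduction, let $(i,j)$ and $(i',j')$ be two edges of this graph.
By nestedness, $(i,j')$ or $(i',j)$ is an edge as well. As there are no isolated
vertices, {\bf B} holds. In case (ii), iterating (\ref{filters}) $r$ times shows that
$a_t$ and $b_t$ are positive. The graph is then $\G(S,S)$, and again {\bf B} holds.

If $P$ has positive diagonal, then row $i$ is joined to column $i$, so irreducibility
implies chainability. If $P$ is reversible, then its zero pattern is symmetric, and an
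admissible path from $i$ to $j$ with an odd number of steps joins row $i$ to column $j$.
Such a path always exists, so $P$ is chainable.

\begin{theorem}\label{main}
Under {\bf B}, the sequences $X_{-\infty}^t$ and $X_{t+1}^\infty$ are conditionally
independent given $(\pi_t,\pi_{t+1})$, and the smoothing process is 2-Markov.
\end{theorem}
\begin{proof}
Write $\xi=X_{-\infty}^t$, $\eta=X_{t+1}^\infty$, $a=a_t$ and $b=b_{t+1}$. Then $a$ is a
function of $\xi$, and $b$ is a function of $\eta$. The events
$$\Omega_{IJ}:=\{\supp\pi_t=I,\ \supp\pi_{t+1}=J\}$$
form a finite partition that is measurable with respect to $(\pi_t,\pi_{t+1})$. It is
therefore enough to prove the conditional independence given each $\Omega_{IJ}$ of
positive probability. Fix one. By {\bf B}, the graph $\G(I,J)$ is connected.

We first show that $\Omega_{IJ}$ is a product set. Let
\begin{align*}
E^-&:=\{\xi:\ a>0\text{ on }I,\text{ and }a(i)P(i,j)=0\text{ for all }i\notin I,\ j\in J\},\\
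E^+&:=\{\eta:\ b>0\text{ on }J,\text{ and }P(i,j)b(j)=0\text{ for all }i\in I,\ j\notin J\}.
\end{align*}
By (\ref{Gamma}), $\Omega_{IJ}\subset E^-\times E^+$. Conversely, on $E^-\times E^+$ the
support of $\Gamma_t$ contains all edges of $\G(I,J)$ and no edge with exactly one end
in that graph. So $\G(I,J)$ is a component of $\G(\supp\pi_t,\supp\pi_{t+1})$, and by
{\bf B} it is a.s.\ the whole graph. Thus $\Omega_{IJ}=E^-\times E^+$ up to a null set.
Since $aPb>0$ on $E^-\times E^+$, by (\ref{law}) this set is also
$\PP^-\otimes\PP^+$-null.

Let $a(I)=\sum_{i\in I}a(i)$ and $b(J)=\sum_{j\in J}b(j)$, and put
$\hat a=a1_I/a(I)$, $\hat b=b1_J/b(J)$. On $\Omega_{IJ}$ we have
$aPb=a(I)\,b(J)\,\hat aP\hat b$. By (\ref{law}), the law of $(\xi,\eta)$ given
$\Omega_{IJ}$ is therefore proportional to
\begin{equation}\label{product}
(\hat aP\hat b)\cdot\big(1_{E^-}\,a(I)\,d\PP^-\big)\otimes\big(1_{E^+}\,b(J)\,d\PP^+\big).
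\end{equation}
Under a product measure, $\xi$ and $\eta$ are conditionally independent given
$(\hat a(\xi),\hat b(\eta))$. The remaining factor in (\ref{product}) is a function of
$(\hat a,\hat b)$, so it does not affect conditional expectations given this pair.

On $\Omega_{IJ}$, the vectors $\pi_t,\pi_{t+1}$ are the marginals of
$\Gamma[\hat a,\hat b]$. The map $(\hat a,\hat b)\mapsto(\pi_t,\pi_{t+1})$ is continuous
on a $\sigma$-compact set and injective by Lemma \ref{scaling}, so it has a Borel
inverse. Hence the two pairs generate the same $\sigma$-field on $\Omega_{IJ}$. This
proves the first claim.

By (\ref{rec}), $\pi_{-\infty}^{t-1}$ is a function of $(\pi_t,\xi)$, and
$\pi_{t+2}^\infty$ is a function of $(\pi_{t+1},\eta)$. The second claim follows.
\end{proof}

In case (ii), the proof also gives the transition rule. From $(\pi_t,\pi_{t+1})$ recover
$b_{t+1}$ by scaling $P$ to these marginals. Draw $b_{t+2}$ from its conditional
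distribution given $b_{t+1}$ alone. Then compute $\pi_{t+2}$ by (\ref{rec}). Moreover,
in both cases (i) and (ii) the proof applies unchanged when $X$ is replaced by $X_1^n$.
So the finite sample smoothing probabilities $\PP(Y_t\in\cdot\,|X_1^n)$,
$t=1,\ldots,n$, form an inhomogeneous second order chain.

\begin{corollary}\label{triple}
Under {\bf B}, the process $(\pi_{t-1},\pi_t,Y_t)$ is a stationary Markov chain.
\end{corollary}
\begin{proof}
By (\ref{block}), given $X$ the process $Y$ is a Markov chain with two-dimensional
marginals $\Gamma_s$, and we have seen that $\Gamma_s$ is a function of
$(\pi_s,\pi_{s+1})$. Hence the law of $Y_{-\infty}^t$ given $X$ depends on
$\pi_{-\infty}^t$ only. It follows that the law of $\pi_{t+1}$ given
$(\pi_{-\infty}^t,Y_{-\infty}^t)$ is its law given $\pi_{-\infty}^t$, which depends on
$(\pi_{t-1},\pi_t)$ only. Finally, given $X$ and $Y_{-\infty}^t$, the state $Y_{t+1}$ has
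distribution $\Gamma_t(Y_t,\cdot)/\pi_t(Y_t)$.
\end{proof}

\noindent{\bf Example.} Assumption {\bf B} cannot be replaced by {\bf A}. Let $K=3$ and
$P(1,3)=P(3,1)=0$. Let all other entries be positive, with $P(1,1)\ne P(3,3)$, and let
$X_t=1_{\{Y_t=2\}}$. Then {\bf A} holds with the cluster $\{2\}$. During a run of exactly
$N$ zeros, $\pi_t$ is a constant vector $\sigma_N$ with
$${\sigma_N(1)\over\sigma_N(3)}={P(2,1)P(1,1)^{N-1}P(1,2)\over P(2,3)P(3,3)^{N-1}P(3,2)}.$$
This ratio determines $N$. Given $\pi_1=\cdots=\pi_k=\sigma_{k+1}$, exactly one of
$\pi_0$ and $\pi_{k+1}$ equals $\sigma_{k+1}$, and both cases have positive probability.
So the order is infinite.\\

For positive transitions, the state space need not be finite.

\begin{theorem}\label{general}
Let $Y$ be a stationary Markov chain on a Polish space, with a strictly positive
transition density $p(y,y')$ with respect to its stationary distribution. Then for any
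emission kernel, the measure-valued process $\pi$ is 2-Markov.
\end{theorem}
\begin{proof}
With $\xi,\eta$ as above, let $a$ be the conditional law of $Y_t$ given $\xi$, and $b$
that of $Y_{t+1}$ given $\eta$. The joint law of $(\xi,Y_t)$ and $(Y_{t+1},\eta)$ has
density $p(Y_t,Y_{t+1})$ with respect to the product of their laws. Hence $(\xi,\eta)$
has density $Z(a,b):=\int p\,d(a\otimes b)$ with respect to $\PP^-\otimes\PP^+$, and
$\xi,\eta$ are conditionally independent given $(a,b)$. Also, $\pi_t$ and $\pi_{t+1}$ are
the marginals of $\Gamma[a,b]:=p\cdot(a\otimes b)/Z(a,b)$.

Suppose that $\Gamma=\Gamma[a,b]$ and $\tilde\Gamma=\Gamma[\tilde a,\tilde b]$ have the
same marginals. Since $p>0$, both $a$ and $\tilde a$ are equivalent to the first
marginal, and both $b$ and $\tilde b$ to the second. So
$d\tilde\Gamma/d\Gamma=e^{u(y)-v(y')}$, where $e^u\propto d\tilde a/da$ and
$e^{-v}\propto d\tilde b/db$. Equality of the marginals gives
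$$\int\big(\arctan u(y)-\arctan v(y')\big)\big(e^{u(y)-v(y')}-1\big)\,d\Gamma=0.$$
The integrand is nonnegative, so $u(y)=v(y')$ for $a\otimes b$-almost all $(y,y')$. Thus
$u$ and $v$ are constant, and $(\tilde a,\tilde b)=(a,b)$.

The Borel map $(a,b)\mapsto(\pi_t,\pi_{t+1})$ is therefore injective on
$\{Z<\infty\}$. By the Lusin--Souslin theorem, the two pairs generate the same
$\sigma$-field. The recursions (\ref{rec}), with integrals in place of sums, finish the
proof as before.
\end{proof}

\section{Order for reversible chains}
\noindent From now on $S$ is finite again. In this section $P$ is reversible. We first
show that, under positivity, the order is less than two only when the neighbouring
observations are of no use for smoothing.

\begin{theorem}\label{rev}
Let $P$ be reversible, and let either $P$ or all the $f_i$ be positive. Then $\pi$ is
1-Markov if and only if $\pi_t=\PP(Y_t\in\cdot\,|X_t)$ a.s. Otherwise its order is
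exactly two.
\end{theorem}
\begin{proof}
Theorem \ref{main} applies, so only the equivalence needs a proof. If $\pi_t$ is a
function of $X_t$, then $\pi_t=a_t$, and the filter is a Markov chain.

Suppose that $\pi$ is 1-Markov. Let $\xi=(X_{-1},X_{-2},\ldots)$ and
$\eta=(X_1,X_2,\ldots)$. By reversibility, given $(Y_0,X_0)$ they are independent and
identically distributed. Given $Y_0=i$, their common density with respect to the law of
$\eta$ is $\psi_i(\eta):=(Pb_1)(i)>0$. Thus
\begin{equation}\label{sym}
\pi_0(i)\propto\lambda(i)\,\psi_i(\xi)\,f_i(X_0)\,\psi_i(\eta).
\end{equation}
Fix $i,j$ with $\mu(f_if_j>0)>0$, and put
$$U^-:=\log{\psi_j(\xi)\over\psi_i(\xi)},\qquad U^+:=\log{\psi_j(\eta)\over\psi_i(\eta)}.$$
Since $a_0P$ is positive, $\supp b_1=\supp\pi_1$. By Lemma \ref{scaling},
$(\pi_0,\pi_1)$ determines $b_1$ up to a factor, and hence it determines $U^+$. By time
reversal, $(\pi_{-1},\pi_0)$ determines $U^-$. So $U^-$ and $U^+$ are conditionally
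independent given $\pi_0$. They have the same conditional law, because interchanging
$\xi$ and $\eta$ preserves both $\pi_0$ and the law of $X$.

Now condition on the event $E=\{Y_0=i,\ f_j(X_0)>0\}$, which has positive probability.
As $\PP(E|X)=\pi_0(i)1_{\{\pi_0(j)>0\}}$ is a function of $\pi_0$, this does not change
the law of $(U^-,U^+)$ given $\pi_0$. But given $E$, the variables $U^-$, $U^+$ and $X_0$
are independent. Hence, under $\PP(\cdot\,|E)$, for every bounded measurable $\phi$
$$0=\Cov\big(\phi(U^-),\phi(U^+)\big)=\Var\big(\EE[\phi(U^-)|\pi_0]\big).$$
Thus $U^-$ is independent of $\pi_0$. By (\ref{sym}),
$\log(\pi_0(j)/\pi_0(i))=U^-+W$, where $W$ is a function of $(X_0,U^+)$. So $U^-$ is
independent of $W$ and also of $U^-+W$. For the characteristic functions this gives
$\varphi_W=|\varphi_{U^-}|^2\varphi_W$. Hence $|\varphi_{U^-}|=1$ near the origin, and
$U^-$ is constant. Since $\psi_i$ and $\psi_j$ are positive probability densities,
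$\psi_i=\psi_j$ a.s.

This holds for all $i,j$ with $\mu(f_if_j>0)>0$. So the factors $\psi_i$ cancel from
(\ref{sym}), and $\pi_0=\PP(Y_0\in\cdot\,|X_0)$.
\end{proof}

\begin{corollary}\label{revcor}
Let $P$ be reversible and all $f_i$ positive. The order of $\pi$ is zero if $X$ is
i.i.d., and two otherwise.
\end{corollary}
\begin{proof}
If $\pi$ is 1-Markov, the proof above shows that all $\psi_i$ coincide. Then $\eta$ is
independent of $Y_0$, hence of $X_{-\infty}^0$, and $X$ is i.i.d. Conversely, if $X$ is
i.i.d., then $0=\Cov(\phi(\xi),\phi(\eta))=\Var(\EE[\phi(\eta)|Y_0])$ for all bounded
$\phi$. So all $\psi_i$ coincide, $\pi_t$ is a function of $X_t$, and $\pi$ is i.i.d.
\end{proof}

\begin{theorem}\label{nested}
For reversible $P$, the following are equivalent: {\rm(a)} the rows of $P$ have nested
supports; {\rm(b)} $\pi$ is 2-Markov for all emission distributions; {\rm(c)} $\pi$ has
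finite order for all emission distributions on finite alphabets.
\end{theorem}
\begin{proof}
By Theorem \ref{main} it remains to show that (c) implies (a). If (a) fails, there are
states with $P(i,j)P(i',j')>0$ and $P(i,j')=P(i',j)=0$. We may assume that
$P(i,j)P(j,i)\geq P(i',j')P(j',i')$. Take the alphabet $S\times S$ and
$\epsilon=1/(3K)$. For every $s'\ne s$, let state $s$ emit $(s,s')$ with probability
$2\epsilon$ and $(s',s)$ with probability $\epsilon$. With the remaining probability it
emits $(s,s)$.

Choose a shortest pair of admissible paths of equal length that start from a common
state and end in $i$ and $i'$. Call this pair the {\it opening}, and its time reversal
the {\it closing}. By minimality, after the common start the two paths do not meet, and
no transition leads from one to the other. Concatenate the opening, $N$ round trips
$(i,i')\to(j,j')\to(i,i')$, and the closing. As the zero pattern of $P$ is symmetric,
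this gives two admissible paths $y,\bar y$ on an interval $[0,\tau_N+1]$. They agree
only at the endpoints, and they are the only admissible paths through the sets
$\{y_t,\bar y_t\}$. The ratio $c_N$ of the probabilities of $y$ and $\bar y$ is
nondecreasing in $N$, and $\tau_N$ is strictly increasing.

Say that an {\it $N$-loop} occurs when consecutive smoothing vectors have supports
$\{y_t,\bar y_t\}$, $0\leq t\leq\tau_N+1$. By (\ref{block}), the odds of $y_t$ against
$\bar y_t$ are then the same at all interior times, and they are at most
$c_N2^{\tau_N}$. An $N$-loop attaining this bound occurs with positive probability,
namely when the symbols $(y_t,\bar y_t)$ are emitted.

Fix $k\geq1$. Let $\sigma$ be the block of $2k+1$ smoothing vectors seen during $k$
consecutive round trips of a $(k+1)$-loop with maximal odds. These can be its first $k$
round trips or its last $k$. So, given $\pi_0^{2k}=\sigma$, the preceding supports follow
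the opening with positive probability, and the subsequent supports follow the closing
with positive probability. If $\pi$ were $(2k+1)$-Markov, both would happen together with
positive probability. That would be a $k$-loop with odds
$c_{k+1}2^{\tau_{k+1}}>c_k2^{\tau_k}$, which is impossible.
\end{proof}

\section{Order for Gaussian emissions}
\noindent We now drop reversibility and prove (\ref{tri}). When $P$ is not chainable,
part of the log-likelihood can be moved from time $t$ to time $t+1$ without changing the
posterior. The smoothing process then sees only moving sums of the noise, and these are
typically not Markov of any order. We detect this through a mixed derivative of the
density of $\pi_{-n}^n$.

\subsection{Fields}
\noindent Let $V=\{v\in\R^K:\sum_iv(i)=0\}$, and let $v^\circ\in V$ denote the vector $v$
minus its average. A {\it field} on a finite interval $T\subset\Z$ is an element
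$w\in V^T$, extended by zero outside $T$. For a path $y$ on $T$ put
$$w(y):=\sum_{t\in T}w_t(y_t),\qquad
\gamma_w(y):={\PP(Y_T=y)\,e^{w(y)}\over\EE e^{w(Y)}}.$$
Let $\Phi_T(w)$ be the array of one-dimensional marginals of $\gamma_w$, so that
$\Phi_T(0)=\bl:=(\lambda,\ldots,\lambda)$. Let $e(y)$ be the array of unit vectors
$(e_{y_t})_{t\in T}$, and let $D_T\subset V^T$ be the span of the differences
$e(y)-e(\bar y)$ over admissible paths. Its annihilator $N_T$ consists of the fields for
which $w(y)$ is the same for all admissible $y$.

We use a standard property of finite exponential families \citep[Sec.~3]{WJ}: $\Phi_T$
induces a diffeomorphism of $V^T/N_T$ onto an open subset of the affine space
$\bl+D_T$.

Let $\C$ be the space of real functions with zero sum on the set of components of
$\G(S,S)$. Thus $\C=\{0\}$ exactly when $P$ is chainable. For $g\in\C$, let $g^-(i)$ and
$g^+(j)$ be its values on the components of row $i$ and column $j$. Then
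$g^-(i)=g^+(j)$ whenever $P(i,j)>0$. For a sequence $(g_t)$ in $\C$, and for a single $g$
in the complexification of $\C$ and $z\in\mathbb{C}$, define
$$(\nabla g)_t:=(g_t^--g_{t-1}^+)^\circ,\qquad G(z)g:=(g^--zg^+)^\circ .$$
With the notation $\hat w(z)=\sum_tw_tz^t$, we have $\widehat{\nabla g}(z)=G(z)\hat g(z)$.

\begin{lemma}\label{gauge}
The map $G(z)$ is injective for every $z$. For $T=[u,v]$, the space $N_T$ consists of the
fields $\nabla g$ with $(g_t)$ supported in $[u,v-1]$. Consequently,
\begin{equation}\label{D}
D_T=\{d\in V^T:\ d_t\cdot g^-=d_{t+1}\cdot g^+\ \text{for all }g\in\C,\ u\leq t<v\}.
\end{equation}
\end{lemma}
\begin{proof}
If $g^--zg^+$ is a constant $c$, then $g^-(y_t)=zg^-(y_{t-1})+c$ along admissible paths.
So $g^-(y_r)$ is determined by $y_0$. Since $P^r$ is positive, $g^-$ is constant, and
$g=0$.

The sum $(\nabla g)(y)$ telescopes to a constant, so $\nabla g\in N_T$. Conversely, let
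$w\in N_T$ and $u\leq t<v$. For admissible $y$, the partial sum $\sum_{s\leq t}w_s(y_s)$
depends only on $y_t$, because two paths with the same $y_t$ can be given the same
continuation. It equals a constant minus $\sum_{s>t}w_s(y_s)$, so likewise it depends
only on $y_{t+1}$. Hence it is a function of the component of the edge $(y_t,y_{t+1})$.
Subtracting the average of this function gives $g_t\in\C$, and $w=\nabla g$. Formula
(\ref{D}) follows by taking annihilators.
\end{proof}

Let $\Theta$ be a positive definite operator on $V$. Give $\ell^2(\Z,V)$ the inner product
$\langle w,\tilde w\rangle=\sum_tw_t\cdot\Theta\tilde w_t$, and let $\Pi_n$ be the
orthogonal projection onto $N_{[-n,n]}$. Put
$$Q_n(w,\tilde w):=\langle w-\Pi_nw,\tilde w\rangle,\qquad Q_n(w):=Q_n(w,w).$$

\begin{lemma}\label{Q}
There are $C<\infty$ and $\rho\in(0,1)$, not depending on $n$, such that for all fields
\begin{equation}\label{decay}
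|Q_n(w,\tilde w)|\leq C\sum_{s,t}\rho^{|s-t|}\,|w_s|\,|\tilde w_t|.
\end{equation}
Moreover, $Q_n(w,\tilde w)$ converges to
\begin{equation}\label{Qlim}
Q_\Theta(w,\tilde w):={1\over2\pi}\int_0^{2\pi}\hat{\tilde w}^{\,*}
\big(\Theta-\Theta G(G^*\Theta G)^{-1}G^*\Theta\big)\,\hat w\;d\vartheta,
\end{equation}
where all functions are evaluated at $z=e^{{\rm i}\vartheta}$. For chainable $P$, this
reads $Q_\Theta(w,\tilde w)=\langle w,\tilde w\rangle$.
\end{lemma}
\begin{proof}
For chainable $P$ we have $\Pi_n=0$, and there is nothing to prove. Otherwise, $G(z)$ is
injective on the unit circle, so by Plancherel's theorem
$c_1\leq\nabla^*\nabla\leq c_2$ for some $0<c_1<c_2$. Let $\nabla_n$ be the restriction
of $\nabla$ to sequences supported in $[-n,n-1]$. Then
$\Pi_n=\nabla_nB_n^{-1}\nabla_n^*$, where $B_n=\nabla_n^*\nabla_n$ is block tridiagonal
with spectrum in $[c_1,c_2]$. In the series
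$B_n^{-1}=c_2^{-1}\sum_{k\geq0}(I-B_n/c_2)^k$, the $k$-th power has bandwidth $k$ and
norm at most $(1-c_1/c_2)^k$. This gives (\ref{decay}); the argument is the usual one for
inverses of band matrices \citep[cf.][]{DMS}.

The spaces $N_{[-n,n]}$ increase, and their union is dense in the closed range of
$\nabla$. So $\Pi_n\to\nabla(\nabla^*\nabla)^{-1}\nabla^*$ strongly, and Plancherel's
theorem gives (\ref{Qlim}).
\end{proof}

A {\it bump} on $[u,v]$ is an array $d\in D_{[u,v]}$ with $d_u=d_v=0$, extended by zero.
For small $s$, choose a field $w^s$ on $[u,v]$, smooth in $s$, with $w^0=0$ and
$\Phi_{[u,v]}(w^s)=\bl+sd$. We call $\delta:=\partial_sw^s|_{s=0}$ the {\it field of the
bump}. None of these objects involves the emissions.

\begin{lemma}\label{bump}
For all $t\in\Z$ and $i\in S$,
\begin{equation}\label{cov}
d_t(i)=\Cov\big(1_{\{Y_t=i\}},\delta(Y)\big).
\end{equation}
If $\tilde d$ is a bump on $[\tilde u,\tilde v]$ with $\tilde u\geq v$, then
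$\Phi_T(w^s+\tilde w^{\tilde s})=\bl+sd+\tilde s\tilde d$ for every
$T\supset[u,\tilde v]$.
\end{lemma}
\begin{proof}
Let $\Lambda=e^{w^s(Y)}/\EE e^{w^s(Y)}$, which is a function of $Y_u^v$. Since
$d_u=d_v=0$, we have $\EE[\Lambda|Y_u]=\EE[\Lambda|Y_v]=1$. By the Markov property,
$\EE[\Lambda|Y_{-\infty}^u]=\EE[\Lambda|Y_v^\infty]=1$. Hence
$\EE[\Lambda;Y_t=i]=\lambda(i)+sd_t(i)$ for all $t\in\Z$, and differentiation gives
(\ref{cov}).

Define $\tilde\Lambda$ in the same way. Then $\EE[\Lambda\tilde\Lambda;Y_t=i]$ equals
$\EE[\Lambda;Y_t=i]$ for $t\leq\tilde u$, and it equals $\EE[\tilde\Lambda;Y_t=i]$ for
$t\geq v$. This is the second claim.
\end{proof}

\subsection{Computing the order}
\noindent Let $P_i=N(m_i,I)$ on $\R^q$, where $q\geq K-1$. ``Almost all means'' refers to
Lebesgue measure on $(\R^q)^K$.

\begin{proposition}\label{test}
Let $k\geq1$. Let $d$ and $\tilde d$ be bumps on $[u,v]$ and $[\tilde u,\tilde v]$ with
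$\tilde u\geq v+k-1$, and let $\delta,\tilde\delta$ be their fields. If
$Q_\Theta(\delta,\tilde\delta)\ne0$ for some $\Theta$, then for almost all means $\pi$ is
not $k$-Markov.
\end{proposition}
\begin{proof}
Let $L_t:=(\log f_i(X_t))_{i\in S}^\circ$. Up to an additive constant vector,
$L_t=MX_t$, where $M$ has rows $m_i-K^{-1}\sum_jm_j$. For almost all means, $M$ maps
$\R^q$ onto $V$, and we consider only such means. Given $Y$, the $L_t$ are then
independent Gaussian vectors in $V$ with the nondegenerate covariance
$\Sigma=MM^\top$. Take $\Theta=\Sigma^{-1}$ in the definition of $Q_n$, and let
$T=[-n,n]$ with $n$ large.

{\it The density of $\pi_{-n}^n$.} By (\ref{block}), the law of $Y_T$ given $X$ is
$\gamma_{L+\zeta}$. Here $L=(L_t)_{t\in T}$, and the field $\zeta$ vanishes except for
$$\zeta_{-n}=\big(\log(a_{-n-1}P/\lambda)\big)^\circ,\qquad
\zeta_n=\big(\log Pb_{n+1}\big)^\circ .$$
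Thus $\pi_{-n}^n=\Phi_T(L+\zeta)$. Fix an admissible path $y$ on $T$, the same for all
means. Given $Y_T=y$, the field $L$ is Gaussian with a mean $\bar L$ whose entries are
bounded uniformly in $n$, and $\zeta$ is independent of $L$. Let $\nu$ be the conditional
law of $\zeta$.

By stationarity, the law of $(\zeta_{-n},\zeta_n)$ under $\nu$ is one of at most $K^2$
laws that do not depend on $n$. Iterating (\ref{filters}) and using the positivity of
$P^r$, we get $|\zeta|\leq C+C\sum_{n<|t|\leq n+r}|L_t|$. So these laws have all
exponential moments.

Given $Y_T=y$, the class of $L+\zeta$ in $V^T/N_T$ has a density proportional to
$$F_n(w):=\int\exp\Big(-{1\over2}Q_n(w-\bar L-\zeta)\Big)\,\nu(d\zeta).$$
Since $\PP(Y_T=y|X)=\gamma_{L+\zeta}(y)$ depends only on this class, its unconditional
density is proportional to $F_n(w)/\gamma_w(y)$. Changing variables, we see that
$\pi_{-n}^n$ has a density $h_n$ on $\bl+D_T$, and that on the range of $\Phi_T$
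\begin{equation}\label{h}
h_n(\sigma)\propto\Psi_n(\sigma)\,F_n\big(\Phi_T^{-1}(\sigma)\big).
\end{equation}
The factor $\Psi_n$ is the Jacobian of $\Phi_T^{-1}$ divided by $\gamma_w(y)$. It is
smooth and positive, and it does not depend on the means.

{\it The Markov property.} Suppose that $\pi$ is $k$-Markov. The interval $[v,\tilde u]$
has at least $k$ points. The constraints in (\ref{D}) involve neighbouring times only. So
if an element of $D_T$ vanishes on $[v,\tilde u]$, then its parts to the left and to the
right of this interval both belong to $D_T$. We can therefore choose affine coordinates
$(x_-,x_0,x_+)$ on $\bl+D_T$ in which $x_0$ is the restriction to $[v,\tilde u]$, and
$x_-$ and $x_+$ range over these left and right parts.

For $\pi_{-n}^n$, the coordinates $x_-$ and $x_+$ are conditionally independent given
$x_0$. Hence $h_n=h^-(x_-,x_0)\,h^+(x_0,x_+)$ almost everywhere. Translation by $d$
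changes only $x_-$, and translation by $\tilde d$ changes only $x_+$. So for fixed
$s,\tilde s$,
$$h_n(\sigma)\,h_n(\sigma+sd+\tilde s\tilde d)=h_n(\sigma+sd)\,h_n(\sigma+\tilde s\tilde d)$$
for almost all $\sigma$. For small $s,\tilde s$, continuity extends this to $\sigma=\bl$.
Thus $\partial_s\partial_{\tilde s}\log h_n(\bl+sd+\tilde s\tilde d)$ vanishes at the
origin. By Lemma \ref{bump}, the argument of $F_n$ in (\ref{h}) is
$w^s+\tilde w^{\tilde s}$, and differentiation gives
\begin{equation}\label{mixed}
0=\kappa_n-Q_n(\delta,\tilde\delta)+
\Cov_{\nu^*}\big(Q_n(\delta,\zeta),\,Q_n(\tilde\delta,\zeta)\big).
\end{equation}
Here $\kappa_n$ is the corresponding mixed derivative of $\log\Psi_n$, and $\nu^*$ is the
probability measure proportional to
$\exp\big(-Q_n(\bar L,\zeta)-Q_n(\zeta)/2\big)\,\nu(d\zeta)$.

{\it The limit.} By (\ref{decay}), with a constant $C$ not depending on $n$,
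$$|Q_n(\bar L,\zeta)|\leq C|\zeta|,\qquad 0\leq Q_n(\zeta)\leq C|\zeta|^2,\qquad
|Q_n(\delta,\zeta)|+|Q_n(\tilde\delta,\zeta)|\leq C\rho^n|\zeta|.$$
So the covariance in (\ref{mixed}) is at most
$$C^2\rho^{2n}\,{\int|\zeta|^2e^{C|\zeta|}\,d\nu\over\int e^{-C|\zeta|-C|\zeta|^2}\,d\nu}$$
in absolute value, which tends to zero. Hence
$Q_{\Sigma^{-1}}(\delta,\tilde\delta)=\lim_n\kappa_n$. The right side does not depend on
the means. So all means for which $\pi$ is $k$-Markov give matrices $\Sigma$ in a single
level set of the function $\Sigma\mapsto Q_{\Sigma^{-1}}(\delta,\tilde\delta)$.

By (\ref{Qlim}), this function is real analytic on the convex cone of positive definite
operators. It is homogeneous of degree $-1$ and not identically zero, so it is not
constant. Its level sets are therefore null. The map from the means to $\Sigma=MM^\top$
is a submersion wherever $M$ is onto, so the preimage of a null set is null.
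\end{proof}

\begin{theorem}\label{gauss}
Let $P$ be irreducible and aperiodic, and let $P_i=N(m_i,I)$ on $\R^q$, $q\geq K-1$. For
almost all means, the order of $\pi$ is zero if $P$ has rank one, two if $P$ is chainable
and has rank at least two, and infinite if $P$ is not chainable.
\end{theorem}
\begin{proof}
If $P$ has rank one, then $(Y_t,X_t)$ is i.i.d., and so is $\pi$.

{\it Chainable $P$ of rank at least two.} By Theorem \ref{main} and Proposition
\ref{test}, it is enough to find bumps $d$ on $[-2,0]$ and $\tilde d$ on $[0,2]$ such
that $Q_\Theta(\delta,\tilde\delta)=\delta_0\cdot\Theta\tilde\delta_0$ is nonzero for
some $\Theta$. By (\ref{D}), the entries $d_{-1},\tilde d_1\in V$ can be chosen freely.
As $P$ has two different rows, we can take $d_{-1}P\ne0$. Then $\delta_0\ne0$, for
otherwise $\delta(Y)$ would be a function of $(Y_{-2},Y_{-1})$, and (\ref{cov}) would
give $0=d_0=d_{-1}P$. The transition matrix of the reversed chain has the same rank as
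$P$, so in the same way we get $\tilde\delta_0\ne0$. Two nonzero vectors cannot be
orthogonal in every inner product.

{\it Non-chainable $P$.} Let $I$ be the set of rows of one component of $\G(S,S)$, so
that $\emptyset\ne I\ne S$. For large $\tau$, there are admissible cycles through state 1
with $\tau$ and $\tau+1$ steps, the first of which visits every state. Let them visit $I$
exactly $n_1$ and $n_2$ times, so that $0<n_1<\tau$. Let $y$ run $\tau+1$ times through
the first cycle, and let $\bar y$ run $\tau$ times through the second. Then
$d=e(y)-e(\bar y)$ is a bump. Let $\delta$ be its field, and put
$\beta:=\sum_td_t\in V$. Since $\tau$ does not divide $n_1$,
$$\sum_{i\in I}\beta(i)=(\tau+1)n_1-\tau n_2\ne0 .$$
Hence $\beta\cdot g^-\ne0$ for some $g\in\C$. Summing the constraints in (\ref{D}) gives
$\beta\cdot g^-=\beta\cdot g^+$ for all $g$, so that
\begin{equation}\label{beta}
\beta\cdot G(z)g=(1-z)\,\beta\cdot g^- .
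\end{equation}
Summing (\ref{cov}) over $t$ gives $\beta=\Xi\,\hat\delta(1)$, where
$\Xi=\sum_{t\in\Z}\Cov(e_{Y_t},e_{Y_0})$ is the asymptotic covariance matrix of the
occupation counts of $Y$. This matrix is symmetric and positive semidefinite, and
$\beta\ne0$. Therefore
\begin{equation}\label{pos}
\beta\cdot\hat\delta(1)>0 .
\end{equation}

Let $\delta^{(j)}$ be $\delta$ shifted $j$ steps to the right, which is the field of the
shifted bump. By (\ref{Qlim}), $Q_\Theta(\delta,\delta^{(j)})$ is the $j$-th Fourier
coefficient of the real continuous function
$$\phi_\Theta(z):=\min_g\,\big(\hat\delta(z)-G(z)g\big)^*\,\Theta\,
\big(\hat\delta(z)-G(z)g\big),\qquad|z|=1,$$
where $g$ ranges over the complexification of $\C$. We claim that there are arbitrarily
large $j$ for which this coefficient is nonzero for some $\Theta$.

If not, all the $\phi_\Theta$ are trigonometric polynomials of degree at most some fixed
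$j_0$. Take $\Theta=\beta\beta^\top+\epsilon\,{\rm Id}$ and let $\epsilon\to0$. For
$z\ne1$, (\ref{beta}) allows us to choose $g$ with
$\beta\cdot(\hat\delta(z)-G(z)g)=0$, so $\phi_\Theta(z)\to0$. For $z=1$, (\ref{beta}) and
(\ref{pos}) give $\phi_\Theta(1)\geq(\beta\cdot\hat\delta(1))^2>0$ for every $\epsilon$.
But the value at 1 of a trigonometric polynomial of degree at most $j_0$ is a fixed
linear combination of its values at $2j_0+1$ other points. This contradiction proves the
claim.

By the claim and Proposition \ref{test}, for every $k$ the means for which $\pi$ is
$k$-Markov form a null set. The union of these sets over $k$ is null as well.
\end{proof}

\noindent Together with Theorem \ref{main}, this gives the following characterization.

\begin{corollary}\label{iff}
For irreducible aperiodic $P$, the following are equivalent: {\rm(a)} $P$ is chainable;
{\rm(b)} $\pi$ is 2-Markov for all positive emission densities; {\rm(c)} $\pi$ has finite
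order for all positive emission densities.
\end{corollary}

Non-chainable matrices occur whenever the hidden state records overlapping blocks of
another process. The simplest such model also shows that ``almost all'' is needed in
Theorem \ref{gauss}, and that reversibility is needed in Corollary \ref{revcor}. Let
$Z_t$ be independent fair signs, let $Y_t=(Z_{t-1},Z_t)$, and give the state $(z,z')$ the
mean $(z,z',zz')\in\R^3$. The posterior depends on $X$ only through
$H_t=X_t^{(2)}+X_{t+1}^{(1)}$ and $J_t=X_t^{(3)}$. Given $Z$, these are independent noisy
observations of $Z_t$ and of $Z_{t-1}Z_t$. Hence
$$\pi_t(z,z')\propto\exp(\alpha^-z+J_tzz'+\alpha^+z'),$$
where $\alpha^-$ is a function of $\xi=(H_s,J_s)_{s<t}$ and $\alpha^+$ is a function of
$\eta=(H_s,J_{s+1})_{s\geq t}$. The density of $(\xi,J_t,\eta)$ with respect to the
product of its marginals is a function of $(\alpha^-,J_t,\alpha^+)$, and $\pi_t$ alone
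determines this triple. As in the proof of Theorem \ref{main}, it follows that $\pi$ is
1-Markov. By Theorem \ref{gauss}, almost every perturbation of the means makes its order
infinite.

\end{document}
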